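# THE SIMPLEX METHOD AND MULTICHAIN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

The average reward linear program of Hordijk and Kallenberg has extreme points which are not pure policies. We show that the simplex method with Dantzig's rule, started at a suitable pure policy, can visit exponentially many of them. This happens for deterministic processes with at most two actions per state, polynomially bounded integer rewards and a uniform right-hand side. We also show that the feasible set can have the graph of any simple polytope with one vertex deleted, and that cutting off these extreme points can require $2^{\Omega(\sqrt N)}$ inequalities for $N$ states. From a pure policy, however, there is always a monotone path of $O(N^3)$ edges to the optimum.
(DYNAMIC PROGRAMMING–MARKOV; PROGRAMMING–LINEAR, SIMPLEX METHOD)

## 1. Introduction

In the linear program of d'Epenoux [4] for discounted rewards, the extreme points are the pure policies and a simplex pivot changes one action. Ye [15] proved that Dantzig's pivot rule is strongly polynomial on this program when the discount factor is fixed. Post and Ye [13] proved that for deterministic processes it is strongly polynomial whatever the discount factor. Hansen, Kaplan and Zwick [7] sharpened their bound.

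For average rewards in the multichain case, Hordijk and Kallenberg [8], continuing the work of Denardo and Fox [3], showed that one application of the simplex method to one linear program yields an optimal policy. They proved that every pure policy is represented by an extreme point, and they noted that there are other extreme points as well. These do not affect the correctness of their algorithm. We ask what these other points are, and whether they affect its running time.

The known results suggest that at least deterministic processes should be easy. Zhong and Ye [16] recently gave a counterpart of Dantzig's rule which works with gains and biases and is strongly polynomial for deterministic average reward processes. They proved the same for Howard's policy iteration on such processes, provided that the rewards are nonnegative integers of logarithmic length. The exponential examples for Dantzig's rule of Fearnley and Savani [6] and of Disser and Mosis [5] use random transitions, and that of Mei [12] uses two players. All these results concern methods which pass from policy to policy.

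We show that on the program of [8] Dantzig's rule is nevertheless exponential, for deterministic processes to which all the polynomial bounds of [7], [13] and [16] just mentioned apply. The method leaves the pure policies and runs through a cube of extreme points which correspond to randomized policies. We know of no earlier superpolynomial lower bound for this rule on a standard linear program of a deterministic Markov decision process.

§2 contains the notation and a summary of the results. In §3.1 we quote the theorems that we need, and in §3.2 we prove the lower bound. In §3.3 we study how complicated the other extreme points can be, whether they can be cut off, and whether there are short paths through them.

## 2. Preliminaries

### 2.1 *The Model*

Let $E$ be a set of $N$ states and $A(i)$ the finite set of actions in state $i$. Action $a\in A(i)$ earns $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$. The process is *deterministic* if every $p_{iaj}$ is 0 or 1. Its actions are then the arcs of a directed graph.

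A *pure policy* $f$ always takes the action $f(i)$ in state $i$. We write $P(f)$ and $r(f)$ for its transition matrix and reward vector, and $V^\alpha(f)$ and $\phi(f)$ for its vectors of $\alpha$-discounted and average rewards.

For given numbers $\beta_j>0$, the program of [8], which we call (P), is to maximize $\sum_i\sum_a r_{ia}x_{ia}$ subject to $x\geq0$, $y\geq0$ and

$$\sum_i\sum_a(\delta_{ij}-p_{iaj})x_{ia}=0,\qquad j\in E,\tag{1}$$

$$\sum_a x_{ja}+\sum_i\sum_a(\delta_{ij}-p_{iaj})y_{ia}=\beta_j,\qquad j\in E.\tag{2}$$

Its feasible set is denoted by $Q$. The scale of $\beta$ is immaterial, and we call $\beta$ *uniform* if all $\beta_j=1$.

A feasible solution defines a stationary policy. In state $i$ the action probabilities are proportional to the $x_{ia}$ if these are not all zero, and to the $y_{ia}$ otherwise. We call the solution *randomized* if this policy is not pure.

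The *graph* of a polyhedron consists of its extreme points and bounded edges. A path in the graph of $Q$ is *monotone* if the objective never decreases along it.

The equations (1) are dependent, so by a *basis* we mean a maximal linearly independent set of columns. *Dantzig's rule* enters a variable with largest positive reduced cost. A pivot is *nondegenerate* if it changes the solution.

### 2.2 *Summary of the Main Results*

We call the extreme point which represents a pure policy a *policy point* (see Theorem 1). We prove the following.

(i) There are deterministic processes, with at most two actions per state and integer rewards in $[0,N^6]$, on which Dantzig's rule needs $2^{\Omega(N)}$ nondegenerate pivots from a certain policy point. Here $\beta$ is uniform and ties may be broken in any way.

(ii) The graph of any simple polytope, with any one vertex deleted, is the graph of $Q$ for a process with random transitions in which only one state offers a choice.

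(iii) There are deterministic processes for which $2^{\Omega(\sqrt N)}$ inequalities are needed to describe any polyhedron inside $Q$ which contains the policy points and has no randomized extreme point.

(iv) For every process, every policy point is joined to an optimal policy point by a monotone path of at most $N(N+2)^2$ edges.

## 3. The Multichain Program

### 3.1 *Some Known Theorems*

THEOREM 1. (HORDIJK AND KALLENBERG [8, §3.3 and the proof of Theorem 10]). *Let $f$ be a pure policy, and let $\mu_1,\dots,\mu_m$ be the stationary distributions on its ergodic sets.*

a. *Among the feasible solutions which use only actions of $f$, there is exactly one for which $y$ vanishes in some state of every ergodic set. This policy point $(x(f),y(f))$ is an extreme point of $Q$. The others are obtained by adding nonnegative combinations of $\mu_1,\dots,\mu_m$ to $y(f)$.*

b. *The policy point has objective value $\beta^T\phi(f)$. It is optimal for* (P) *if $f$ is average optimal.*

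THEOREM 2. (BLACKWELL [1]; see also [8, §3.1]). *There is a pure average optimal policy, and for every $\alpha\in[0,1)$ there is a pure $\alpha$-discounted optimal policy. For pure policies $f$ and $g$:*

a. *$(1-\alpha)V^\alpha(f)\to\phi(f)$ as $\alpha\uparrow1$.*

b. *If $r(g)+\alpha P(g)V^\alpha(f)\geq V^\alpha(f)$, then $V^\alpha(g)\geq V^\alpha(f)$. The same holds with both inequalities reversed.*

The *extension complexity* of a polyhedron is the least number of inequalities in a linear description of it, when equations and auxiliary variables may be used freely.

THEOREM 3. (ROTHVOSS [14]). *For even $n$, the convex hull of the incidence vectors of the perfect matchings of the complete graph on $n$ nodes has extension complexity $2^{\Omega(n)}$.*

### 3.2 *Dantzig's Rule*

THEOREM 4. *For every even $n\geq2$ there are a deterministic process with $N=36n+18$ states, at most two actions per state and integer rewards in $[0,N^6]$, and a pure policy $f$, with the following property. Let $\beta$ be uniform, and start the simplex method with Dantzig's rule from any basis of* (P) *whose solution is $(x(f),y(f))$. Then, however ties are broken, at least*

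$$2n+3(2^{n/2}-1)$$

*nondegenerate pivots are needed to reach an optimal solution.*

REMARK. The process contains two families of cycles. The cycles $D_j$ produce the small numbers $5\cdot4^{-k}$ out of the uniform right-hand side. The cycles $C_k$ turn these numbers into a cube of Klee and Minty [10], in the form with unit reduced costs used by Kitahara and Mizuno [9]. The work consists in leading the method from a policy to this cube and keeping it there.

PROOF. We first describe the process and a smaller program (P′). Proposition 1 lists some extreme points of (P′), and Propositions 2 and 3 follow Dantzig's rule through them. Proposition 4 shows that on (P) the rule makes the same moves.

*The process.* Let $L_k=2$ for odd $k$ and $L_k=3$ for even $k$. For $k=1,\dots,n$ take a directed cycle

$$C_k:\quad q_{k1}\to\dots\to q_{kL_k}\to q'_{k1}\to\dots\to q'_{kL_k}\to o_k\to q_{k1},$$

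and write $h_k=q_{kL_k}$. Add a state $h_0$ and the arcs $q'_{kL_k}\to h_{k-1}$, $k=1,\dots,n$. Those with $k\geq2$ are called *links*.

For $j=1,\dots,2n+1$ take states $s_j,t_j$ and an arc $s_j\to t_j$. For $j\leq2n$ complete this arc to a cycle

$$D_j:\quad\begin{cases}s_j\to t_j\to s_{j+1}\to s_j,& j\text{ odd},\\ s_j\to t_j\to s_{j+1}\to h_{j/2}\to s_j,& j\text{ even}.\end{cases}$$

Put a loop at $h_0$, at every $o_k$ and at every $t_j$. Finally, give every $s_j$ thirteen *feeders* and give $h_n$ two. A feeder of a state is a new state whose only arc leads to it. There are $6n+1+15(2n+1)+2=N$ states, each with at most two outgoing arcs.

Let

$$\epsilon_k=\frac{k^2}{100n^3},\qquad \rho_j=10+2n-j\quad(j\leq2n),\qquad\rho_{2n+1}=0,$$

so that $\sum_k\epsilon_k\leq0.01$. The rewards are as follows.

| Arc | Reward |
|---|---|
| loop at $h_0$ | $-1$ |
| loop at $t_j$ | $-\rho_j$ |
| $o_k\to q_{k1}$ | $-L_k\epsilon_k$ |
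| every link | $-7N^3$ |
| every other arc | $0$ |

Multiplying all rewards by $100n^3$ and adding $N^6$ gives integers in $[0,N^6]$. This only rescales the reduced costs, because the equations (2) add up to $\sum_i\sum_a x_{ia}=N$. We therefore work with the rewards in the table.

The policy $f$ takes the loop wherever there is one. It also takes the arcs $s_j\to t_j$, $h_k\to q'_{k1}$ and $q'_{kL_k}\to h_{k-1}$. In the remaining states there is no choice.

*The program* (P′). Let $\mathcal C$ consist of the cycles $C_k$, the cycles $D_j$ and the loops. These are arc-disjoint. The $C_k$ and $D_j$ are attached to each other like the nodes of a tree: $D_j$ meets $D_{j+1}$ in $s_{j+1}$, and $C_k$ meets $D_{2k}$ in $h_k$. Hence their union is strongly connected. Moreover, when the links are deleted, the members of $\mathcal C$ are the only circuits, even if directions are ignored.

Let (P′) be (P) with $x=0$ on the links. By (1), $x$ then has a constant value $z_C$ on each $C\in\mathcal C$ and vanishes elsewhere. We regard (P′) as a program in the variables $z_C$ and $y$, with the $N$ equations (2). If $\lambda_i$, $i\in E$, are the simplex multipliers, the reduced costs of $y_e$, for an arc $e:i\to j$, and of $z_C$ are

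$$\bar y_e=\lambda_j-\lambda_i,\qquad g(C)=\sum_{e\in C}r_e-\sum_{i\in C}\lambda_i.\tag{3}$$

Write $z_k=z_{C_k}$, $w_k=L_kz_k$ and $d_j=z_{D_j}$. Let $\chi(i)$ be the variable of the arc $f(i)$: its $z$-variable if it is a loop, and its $y$-variable otherwise. Put $v_k=\chi(h_k)$ and $\ell_j=\chi(t_j)$.

Consider solutions in which all variables other than the $z_k$, $d_j$ and $\chi(i)$ vanish. With $d_0=d_{2n+1}=v_{n+1}=w_{n+1}=0$, the equations (2) become

$$2d_j+\ell_j=15-d_{j-1},\qquad v_k+w_k=5-d_{2k}+v_{k+1}-w_{k+1},\tag{4}$$

together with $\chi=1$ at the feeders and

$$\begin{aligned}&\chi(s_j)=\ell_j+d_j-1,\qquad\chi(o_k)=1-z_k,\qquad\chi(h_0)=1+\chi(q'_{1L_1}),\\&\chi(q_{ki})=i(1-z_k)\quad(i<L_k),\qquad\chi(q'_{ki})=v_k+i(1-z_k)\quad(i\leq L_k).\end{aligned}\tag{5}$$

The constant 5 in (4) is $L_k+L_{k+1}$. For $k=n$ it is $L_n$ plus the number of feeders of $h_n$.

We define two families of such solutions.

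- For $J=0,\dots,2n$, the point $\mathbf a_J$ has all $w_k=0$. It has $d_j=5-5(-\tfrac12)^j$ for $j\leq J$ and $d_j=0$ for $j>J$.
- For a word $\omega\in\{0,1\}^n$, the point $\mathbf b_\omega$ has the same $d_j$ as $\mathbf a_{2n}$. It has $w_k=0$ if $\omega_k=0$, and $v_k=0$ if $\omega_k=1$.

Thus $\mathbf a_{2n}=\mathbf b_{0\dots0}$, and $\mathbf a_0=(x(f),y(f))$ by Theorem 1.

PROPOSITION 1. *The points $\mathbf a_J$ and $\mathbf b_\omega$ are nondegenerate basic feasible solutions of* (P′). *Their multipliers satisfy $|\lambda_i|\leq N$.*

PROOF. At $\mathbf a_J$ we have $\ell_j=0$ and $3.75\leq d_j\leq7.5$ for $1\leq j\leq J$, while $\ell_j\geq7.5$ for $j>J$. Also $v_k=\sum_{l=k}^n(5-d_{2l})>0$.

At $\mathbf b_\omega$ we have $5-d_{2k}=5\cdot4^{-k}$. Backward induction in (4), using $|v_{k+1}-w_{k+1}|=v_{k+1}+w_{k+1}$, gives

$$0<v_k+w_k<\tfrac43\cdot5\cdot4^{-k}.$$

In particular $z_k<1$.

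So at all these points the variables in (5) and $\ell_{2n+1}$ are positive. Exactly one variable is positive in each pair $(v_k,w_k)$, $k\leq n$, and in each pair $(\ell_j,d_j)$, $j\leq2n$. The points are therefore feasible and have exactly $N$ positive variables.

Now set the reduced costs (3) of these $N$ variables equal to zero. Write $\sigma_k=\lambda_{h_k}$ and $\psi_j=\lambda_{t_j}$. The variables which are positive at all the points give

$$\sigma_0=-1,\quad\psi_{2n+1}=0,\quad\lambda_{o_k}=0,\quad\lambda_{q_{ki}}=\sigma_k,\quad\lambda_{q'_{ki}}=\sigma_{k-1},\quad\lambda_{s_j}=\psi_j,$$

and a feeder has the multiplier of its successor. The reduced costs of the paired variables are then

$$\bar v_k=\sigma_{k-1}-\sigma_k,\qquad g(C_k)=-L_k(\sigma_{k-1}+\sigma_k+\epsilon_k),\tag{6}$$

$$\bar\ell_j=-\rho_j-\psi_j,\qquad g(D_j)=-2\psi_j-\psi_{j+1}-\tau_j,\tag{7}$$

where $\tau_j=\sigma_{j/2}$ for even $j$ and $\tau_j=0$ for odd $j$.

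In each pair, the reduced cost of the positive variable vanishes. This determines $\sigma_1,\dots,\sigma_n$, and then $\psi_{2n},\dots,\psi_1$, uniquely. Hence the $N$ columns are independent. The same recursions give $|\sigma_k|\leq1.01$ and $|\psi_j|\leq\rho_1\leq N$.

PROPOSITION 2. *At $\mathbf a_J$, $J<2n$, the variable $d_{J+1}$ is the only one with largest reduced cost in* (P′), *and the pivot leads to $\mathbf a_{J+1}$.*

PROOF. Let $\rho=\rho_{J+1}\geq10$. By (6), all $\sigma_k=-1$. By (7), $\psi_j=-\rho_j$ for $j>J$, and backward induction gives $|\psi_j|\leq(\rho+1)/2$ for $j\leq J$.

All multipliers therefore lie in $[-\rho,(\rho+1)/2]$, so every $\bar y_e$ is less than $2\rho$. Further, $\bar\ell_j\leq0$ for all $j$, and $g(C_k)<6$. For $J<j\leq2n$ we have

$$g(D_j)=2\rho_j+\rho_{j+1}-\tau_j,\qquad\tau_j\in\{0,-1\}.$$

This decreases strictly in $j$ and is at least $2\rho$ for $j=J+1$. So $d_{J+1}$ enters. The basis of $\mathbf a_{J+1}$ is that of $\mathbf a_J$ with $d_{J+1}$ in place of $\ell_{J+1}$, which identifies the result of the pivot.

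PROPOSITION 3. *On* (P′), *Dantzig's rule leads from $\mathbf b_{00\dots0}$ to $\mathbf b_{10\dots0}$ in $3(2^{n/2}-1)$ pivots. Only points $\mathbf b_\omega$ are visited, and at each of these pivots the entering variable is unique.*

PROOF. At $\mathbf b_\omega$, formula (6) gives

$$\sigma_k=\sigma_{k-1}\quad\text{if }\omega_k=0,\qquad\sigma_k=-\sigma_{k-1}-\epsilon_k\quad\text{if }\omega_k=1.\tag{8}$$

So $\sigma_{k-1}$ is within $0.01$ of $-1$ if an even number of ones precede position $k$, and within $0.01$ of $+1$ otherwise. From $\psi_j=-(\psi_{j+1}+\tau_j)/2$ we obtain, by backward induction, $|\psi_j|\leq0.35$ for odd $j$ and $|\psi_j|\leq0.7$ for even $j$.

First consider the nonbasic variables other than the $v_k$ and $z_k$. Those among the $\ell_j$ have negative reduced cost. The rest are $y$-variables of loops, or of arcs with an end in some $o_k$, $s_j$ or $t_j$. Their reduced costs are at most $1.01+0.7=1.71$.

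Entering the nonbasic member of the pair $(v_k,z_k)$ changes the letter $\omega_k$ and no other, since the two bases concerned differ in just this pair. Put $\theta_k=2\sigma_{k-1}+\epsilon_k$, so that $1.97\leq|\theta_k|\leq2.03$. The reduced cost of this change is $-L_k\theta_k$ if $\omega_k=0$, and $\theta_k$ if $\omega_k=1$. It is positive in two cases:

- an *insertion*, which changes a 0 preceded by an even number of ones;
- a *deletion*, which changes a 1 preceded by an odd number of ones.

The bounds above show that the rule strictly prefers insertions at even positions to insertions at odd positions, these to deletions, and deletions to all remaining pivots.

Call a word *closed* if it is a concatenation, possibly empty, of blocks $10^a1$ with $a\geq0$. Call it *open* if it is a closed word followed by $10^a$, $a\geq0$.

Within a closed prefix of $\omega$ no insertion is possible, and the possible deletions are at the ends of the blocks. Let $k<l$ be the ends of two consecutive blocks. The second block begins at $k+1$, so (8) gives $\sigma_{l-1}=\sigma_{k-1}+\epsilon_k-\epsilon_{k+1}$. Since $l\geq k+2$,

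$$\theta_l-\theta_k=\epsilon_k-2\epsilon_{k+1}+\epsilon_l>0.\tag{9}$$

Among these deletions the rule therefore prefers the last.

We prove two statements by induction on $m\geq1$. In both, $W$ is a word of length $n-m$, and the numbers $T_m$ and $U_m$ do not depend on $W$.

(a) If $W$ is closed, the rule leads from $W0^m$ to $W10^{m-1}$ in $T_m$ pivots.

(b) If $W$ is open, the rule leads from $W10^{m-1}$ to $W0^m$ in $U_m$ pivots.

In (a), the possible insertions are at the last $m$ positions, and $\sigma_{k-1}$ is the same for all of them. As $\epsilon_k$ increases, the rule takes the first even one. Recall that $n$ is even.

If $m$ is odd, this is position $n-m+1$, and $T_m=1$. If $m$ is even, the rule produces $W010^{m-2}$. Only one insertion is now possible, and it produces $W110^{m-2}$. Since $W1$ is open, (b) applies, and $T_m=2+U_{m-1}$.

In (b), the word $W1$ is closed. If $m=1$, its last letter is deleted by (9), so $U_1=1$. If $m>1$, statement (a) leads to $W110^{m-2}$. Here no insertion is possible, and all possible deletions lie in the prefix $W1$. By (9) the next word is $W010^{m-2}$. Since $W0$ is open, (b) applies, and $U_m=T_{m-1}+1+U_{m-1}$.

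For even $m$ these relations give $U_m=2+U_{m-1}=T_m$, and hence

$$T_{m+2}=2+U_{m+1}=2+(T_m+1+U_m)=2T_m+3.$$

As $T_2=3$, we get $T_n=3(2^{n/2}-1)$. The proposition is (a) for the empty word $W$.

PROPOSITION 4. *Let $B$ be any basis of* (P) *whose solution is one of the points $\mathbf a_J$ or $\mathbf b_\omega$, and suppose that at this point Dantzig's rule on* (P′) *has a unique entering variable. If a pivot of Dantzig's rule from $B$ is nondegenerate, then it leads to the same point as the pivot on* (P′).

PROOF. Let $u$ and $\lambda$ be multipliers of $B$ for (1) and (2). For an arc $e:i\to j$, the reduced cost of $y_e$ is as in (3), and that of $x_e$ is

$$\bar x_e=r_e-\lambda_i-u_i+u_j.$$

Hence, for every directed cycle $C$ of the process,

$$\sum_{e\in C}\bar x_e=g(C).\tag{10}$$

All positive variables belong to $B$. So $\lambda$ is the vector found in Proposition 1, and $|\lambda_i|\leq N$.

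We first bound the reduced cost of the entering variable by $N^2$. For a $y$-variable it is at most $2N$. If $x_e$ enters, the new $x$ is a circulation with $x_e>0$, because the pivot is nondegenerate. Then $e$ lies on a directed cycle $C$ whose other arcs have their $x$-variables in $B$. As no reward is positive, $\bar x_e=g(C)\leq N^2$. By Dantzig's rule, it follows that all reduced costs are at most $N^2$.

Each of the cycles $C_k$ and $D_j$ has at most seven arcs and satisfies $g\geq-1-7N$. By (10), each of its arcs has

$$\bar x_e\geq-1-7N-6N^2\geq-7N^2.$$

The union of these cycles is strongly connected. So a link $e$ forms a directed cycle with at most $N-1$ arcs of the union, and (10) gives

$$\bar x_e\leq-7N^3+N^2+7N^2(N-1)<0.$$

Thus the $x$-variables of the links are not in $B$ and do not enter.

The $y$-columns vanish in the rows (1), where the $x$-columns form the incidence matrix of a connected graph. Since $B$ spans all columns, the arcs whose $x$-variables are in $B$ connect all states, directions being ignored. They include no link. They must therefore include all but at most one arc of each $C\in\mathcal C$, and every arc which is neither a link nor on a member of $\mathcal C$.

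By (10), a cycle $C\in\mathcal C$ with $g(C)>0$ has exactly one nonbasic $x$-variable, with reduced cost $g(C)$. No other $x$-variable has positive reduced cost. So (P) and (P′) have the same positive reduced costs, and their entering variables correspond.

The new solution is feasible for (P′). Suppose that some nonbasic variable of (P′), other than the entering one, has become positive. Its column in (P′) is then a sum of columns of $B$. It is also a linear combination of the $N$ basic columns of (P′), and these are sums of other columns of $B$, because the members of $\mathcal C$ are arc-disjoint. All these sums vanish in the rows (1), so this contradicts the independence of $B$.

The new solution therefore lies on the edge followed in (P′). Being an extreme point different from the old one, it is the other end of that edge.

We can now conclude. Degenerate pivots change only the basis, and Proposition 4 holds for every basis. So the nondegenerate pivots on (P) follow the sequence of Propositions 2 and 3. This sequence has $2n+3(2^{n/2}-1)$ steps, and each of them strictly increases the objective. Q.E.D.

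REMARK. From $\mathbf a_2$ onwards, both actions in state $s_2$ have positive $x$-variables. So all points of the sequence after $\mathbf a_1$ are randomized.

### 3.3 *Relations between Policy Points and the Other Extreme Points*

THEOREM 5. *Let $K$ be a polytope of dimension $d\geq2$ with $d+m$ facets, and let $v$ be a vertex which lies on exactly $d$ facets. There is a process with $m+2$ states, one with $d$ actions and the others with one, such that for uniform $\beta$:*

a. *The graph of $Q$ is isomorphic to the graph of $K$ with $v$ deleted.*

b. *The neighbours of $v$ correspond to the policy points, and all other extreme points are randomized.*

c. *Exactly one extreme point is optimal, and it is a policy point.*

PROOF. Take the slacks of the facets through $v$ as coordinates. Then $v=0$ and

$$K=\Big\{\xi\geq0\ \Big|\ \sum_{a=1}^d c_{ka}\xi_a\leq1,\ k=1,\dots,m\Big\}.$$

We send $v$ to infinity, a classical device in the study of diameters (cf. Klee and Walkup [11]). The projective map $t=1/\sum_a\xi_a$, $\eta=t\xi$ takes $K\setminus\{0\}$ onto

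$$K'=\Big\{(\eta,t)\ \Big|\ \eta\geq0,\ \sum_a\eta_a=1,\ t\geq\sum_ac_{ka}\eta_a,\ k=1,\dots,m\Big\}.$$

Here $t>0$ holds throughout $K'$ because $K$ is bounded. The map is one-to-one and preserves tight inequalities. So the graph of $K'$ is that of $K$ with $v$ deleted, and the neighbours of $v$ become the vertices at which $\eta$ is a unit vector.

The states are $0,1,\dots,m$ and $*$. State $*$ is absorbing with reward 1, and all other rewards are 0. From each of $1,\dots,m$ the process moves to a uniformly chosen state of $\{1,\dots,m\}$. In state 0, action $a\in\{1,\dots,d\}$ has

$$p_{0ak}=\frac a{2dm}-\kappa c_{ka}\quad(k=1,\dots,m),\qquad p_{0a*}=1-\sum_kp_{0ak}.$$

We take $\kappa>0$ so small that these numbers are positive and the $p_{0a*}$ are distinct.

The equations (1) say that all $x_{0a}=0$ and $x_1=\dots=x_m$. Put $\eta_a=y_{0a}$. The equations (2) read

$$\sum_a\eta_a=1,\qquad x_*=1+\sum_ap_{0a*}\eta_a,\qquad x_k+y_k-\frac1m\sum_{l=1}^my_l=1+\sum_ap_{0ak}\eta_a.$$

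The average of the last $m$ equations fixes the common value of the $x_k$, which is positive. What remains of them says that $y_k+\kappa\sum_ac_{ka}\eta_a$ does not depend on $k$. Call this number $\kappa t$. The conditions $y_k\geq0$ are then the inequalities of $K'$, and $y_*\geq0$ is arbitrary. Hence $Q$ is affinely isomorphic to $K'\times[0,\infty)$, which proves a.

The policy of a solution is given by $\eta$, and there is exactly one extreme point for each unit vector $\eta$. This proves b. The objective $x_*$ is maximal for exactly one $\eta$, a unit vector, which proves c. Q.E.D.

REMARK. If a vertex of $K$ has distance $\Delta$ from $v$, every pivot rule needs at least $\Delta-1$ pivots from the corresponding extreme point. Diameters of polytopes are maximized by simple ones [11]. So a polynomial bound on the number of pivots from an arbitrary extreme point, even for processes with one decision state, would prove the polynomial Hirsch conjecture for polytopes. A universality theorem in a similar spirit, for three-way transportation polytopes, is due to De Loera and Onn [2].

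One might try to repair (P) by adding constraints which remove the randomized extreme points. The next theorem gives a lower bound on the cost.

THEOREM 6. *For every even $n$ there is a deterministic process with $N=n^2$ states such that, for uniform $\beta$, every polyhedron $R\subseteq Q$ which contains all policy points and has no randomized extreme point has extension complexity $2^{\Omega(\sqrt N)}$.*

PROOF. The states are $1,\dots,n$ and the ordered pairs $(i,j)$, $i\neq j$. In state $i$, action $j\neq i$ leads to $(i,j)$. The only action in $(i,j)$ leads to $(j,i)$.

Let $G$ be the face of $Q$ on which $y$ vanishes in all pair states. By (1), $x$ vanishes in the states $1,\dots,n$, and $x_{(i,j)}=x_{(j,i)}$. On $G$, the equations (2) give $\sum_jy_{ij}=1$ and $x_{(i,j)}=1+y_{ij}$. So $G$ is affinely isomorphic to the polytope

$$\Big\{(y_{ij})\geq0\ \Big|\ y_{ij}=y_{ji},\ \sum_jy_{ij}=1\Big\}.$$

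Its nonrandomized points are exactly the incidence vectors of perfect matchings. By Theorem 1 each of them is a policy point, and so it lies in $R$.

On the other hand, $R\cap G$ is a bounded face of $R$. Its extreme points are extreme points of $R$, and hence are not randomized. Thus $R\cap G$ is the perfect matching polytope. A description of $R$ becomes one of $R\cap G$ by adding equations, and Theorem 3 applies. Q.E.D.

Our last theorem shows that the long run in Theorem 4 is due to the pivot rule, since from a policy point a short path always exists.

THEOREM 7. *For every process and every $\beta>0$, each policy point is joined to an optimal policy point by a monotone path of at most $N(N+2)^2$ edges.*

PROOF. We first treat the change of a single action, and then combine at most $N$ such changes.

PROPOSITION 5. *If the pure policies $f$ and $g$ differ only in state $s$, and $\phi(g)\geq\phi(f)$, then there is a monotone path of at most $(N+2)^2$ edges from the policy point of $f$ to that of $g$.*

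PROOF. Let $F$ be the face of $Q$ on which only actions of $f$ and $g$ are used. It is the feasible set of a process with just these two pure policies. By Theorems 1 and 2, the policy point of $g$ is optimal on $F$.

Let $E_1,\dots,E_m$ be the ergodic sets of $f$ which do not contain $s$, and let $H$ be the set of all other states. The equations (1) and (2) for $j\in H$ involve only the $2|H|+2$ variables of the states in $H$. Let $F_H$ be the polyhedron of their nonnegative solutions $\xi$.

No nonempty subset of $H\setminus\{s\}$ is closed under $f$, so the restriction of $I-P(f)$ to this set is invertible. Hence $\xi$ is an affine function of the four variables of state $s$. Equation (2) at $s$ is a nontrivial condition on these four: if they all vanish, its left side is nonpositive. So $\dim F_H\leq3$. By Euler's relation, $F_H$ has at most twice as many vertices as inequalities, that is, at most $4|H|+4$.

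Adding (1) over $j\in H$ shows that no $x$-flow leaves $H$. On $E_l$ the vector $x$ is therefore a multiple of the stationary distribution $\mu_l$. Adding (2) over $E_l$ fixes this multiple as a positive affine function of $\xi$. The equations (2) on $E_l$ are then solvable, and they determine $y$ up to a multiple of $\mu_l$. Thus

$$y_i=\mu_{li}\,(t_l-\Lambda_i(\xi)),\qquad i\in E_l,$$

with affine functions $\Lambda_i$ and a real parameter $t_l$. Consequently $F$ is affinely isomorphic to

$$\Big\{(\xi,t)\ \Big|\ \xi\in F_H,\ t_l\geq\max_{i\in E_l}\Lambda_i(\xi),\ l=1,\dots,m\Big\},$$

and the objective is an affine function of $\xi$ alone.

Lift each $\xi\in F_H$ to the point above it with the least $t$. An edge of $F_H$ splits into at most $N-|H|+1$ intervals on which all $m$ maxima are affine. The lift of each maximal such interval is an edge of $F$, since it is the part of $F$ above the given edge on which one fixed inequality for each $l$ is tight.

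By Theorem 1, the policy point of $f$ is the componentwise smallest solution which uses only actions of $f$. So it is the lift of the smallest point of a face of $F_H$, and that point is a vertex. The same holds for $g$, whose vertex is optimal on $F_H$.

Join these two vertices by a monotone path in $F_H$ without repeated vertices, following improving edges to the optimal face and then edges of that face. Its lift is a monotone path with at most

$$4(|H|+1)(N-|H|+1)\leq(N+2)^2$$

edges, which proves the proposition.

By Theorem 2a we can fix $\alpha$ so near to 1 that, for all pure $f$ and $g$, the inequality $V^\alpha(g)\geq V^\alpha(f)$ implies $\phi(g)\geq\phi(f)$. Every pure $\alpha$-discounted optimal policy is then average optimal. Let $f^*$ be one.

If $f$ is not $\alpha$-discounted optimal, then by Theorem 2b the vector $r(f^*)+\alpha P(f^*)V^\alpha(f)$ exceeds $V^\alpha(f)$ in some state $s$. Necessarily $f(s)\neq f^*(s)$. Replacing $f(s)$ by $f^*(s)$ gives a policy $g$ with $V^\alpha(g)\geq V^\alpha(f)$, and Proposition 5 applies. After at most $N$ such replacements the policy is optimal. Q.E.D.

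REMARKS. 1. Theorem 7 asserts only the existence of a path. Its proof uses an optimal policy and does not give a pivot rule.

2. Theorems 4 and 6 concern the program (P) as it is written. They do not cover formulations which first decompose the process, and Theorem 4 does not cover rescaled columns.

3. The small numbers in Theorem 4 arise from exact cancellation in the uniform right-hand side. Since the algorithm of [8] allows any $\beta>0$, one may draw $\beta$ at random. We do not know whether Dantzig's rule is then polynomial for deterministic processes.
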